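# The Price of Neutrality: Exact Welfare Guarantees for Subsidization Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

A neutral Internet Service Provider (ISP) offers one service class at one price, so it cannot favor valuable traffic. In Ma's subsidization competition, Content Providers (CPs) may voluntarily pay part of that price for their users. We ask how much of the social surplus of a non-neutral network this recovers. Our benchmark is a fully informed planner that can block, throttle and divide capacity into $k$ service classes. We assume that a regulator chooses the price, that subsidies lie between zero and the price, that user valuations are non-negative, and that dividing capacity does not create throughput. We assume no concavity or hazard-rate condition.

We show that the worst-case ratio is exactly $k+1+\kappa$, where
$$\kappa=\max_{r>0}\Big\{r\ln\Big(1+\frac1r\Big)-\frac{r}{1+r}\Big\}\approx 0.2162 .$$
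The guarantee holds in every correlated equilibrium, and selecting the best equilibrium does not improve it. The ratio is exactly $k+2$ if sponsorship is all-or-nothing, and it is unbounded without subsidies. If CPs take congestion as given and the best equilibrium is selected, the two finite ratios become exactly $k+1/e$ and $k+1$.

## 1. Introduction

The main efficiency objection to net neutrality is that a congested network should favor the traffic that is worth most. A uniform usage price screens traffic by its value to users, but it ignores the value to CPs. Ma [1] proposed to let CPs subsidize usage fees while the physical network stays neutral. He characterized the resulting equilibria and gave a condition under which a marginal relaxation of the subsidy cap raises the CPs' gross profit.

That analysis compares one neutral network with another. To weigh subsidization against the efficiency objection, one must compare it with discrimination itself. *How much of what a non-neutral network could achieve is recovered by one price and voluntary subsidies?*

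It is not clear that any fixed fraction is recovered. Each CP is a monopolist over its users and may withhold a subsidy that would be socially useful. A CP with cheap, congestion-tolerant traffic may subsidize until it crowds out all others.

We answer the question in Ma's model, with welfare measured as total surplus. Throughout, the price is chosen by a regulator, subsidies lie between zero and the price, valuations are non-negative, and capacity has no diseconomies of scale. The table gives the exact worst-case ratio between the welfare of a planner with $k$ service classes and that of the neutral network.

| | No subsidies | All-or-nothing | Partial subsidies |
|---|---|---|---|
| Strategic CPs, worst or best equilibrium | unbounded | $k+2$ | $k+1+\kappa$ |
| Congestion-taking CPs, best equilibrium | unbounded | $k+1$ | $k+1/e$ |

Section 3 sets up the model and the benchmark. Section 4 treats strategic CPs, Section 5 treats subsidy caps and small CPs, and Section 6 discusses limitations. We prove the following.

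- Every positive price up to the subsidy cap carries an explicit welfare guarantee in all correlated equilibria (Theorem 1). This gives the two finite ratios in the first row (Theorem 2).
- Both ratios are tight for every $k$, already for smooth demand and utilization $\theta/\mu$ (Theorem 3).
- Against a single-class planner, we determine the exact guarantee under each subsidy cap (Theorem 4). We also determine the exact ratios for small CPs (Theorem 5).

These worst-case results have three consequences for policy.

- Subsidies turn an unbounded loss into a bounded one. Against blocking, throttling and personalized prices in a single class, a suitable uniform price retains at least 45% of the welfare.
- Partial subsidies matter. All-or-nothing sponsorship guarantees only one third in the same comparison.
- Each further service class given to the planner adds exactly one to the ratio.

## 2. Related Work

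### 2.1 Sponsored Data

Andrews et al. [2] modeled sponsored content under uncertain demand. Jullien and Sand-Zantman [3] showed that sponsoring can convey the social value of content to consumers. Wang et al. [4] characterized optimal two-sided prices under congestion, and Bayat et al. [5] studied who gains from zero-rating. These papers and [1] characterize equilibria or compare regimes. We know of no earlier worst-case guarantee for subsidization competition relative to a non-neutral planner.

### 2.2 Service Differentiation

Shakkottai et al. [6] bounded the revenue lost by simple network pricing. Chau et al. [7] studied when dividing capacity into classes, as in Paris Metro Pricing, is beneficial. Our benchmark uses classes of this kind, but it assigns users to them directly and faces no incentive constraints.

### 2.3 Posted Prices and Intermediaries

The closest quantitative result is that of Ezra et al. [8]. They showed that a uniform price for identical items guarantees exactly half of the optimal welfare for submodular buyers, and exactly one third for subadditive buyers. Their buyers maximize the same value that enters welfare. A CP, in contrast, ignores the surplus of its users.

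For sales through intermediaries, Aggarwal et al. [9] obtained a revenue guarantee that depends on a regularity parameter and vanishes for general regular distributions. Liu et al. [10] showed that a monopolist intermediary can destroy almost all of a seller's revenue under regular distributions. Our welfare bounds need no regularity, because a CP can lower its users' charge but cannot raise it.

We borrow two techniques. Balancing revenue against surplus comes from prophet inequalities and posted pricing [11, 12]. Averaging deviations that depend on a player's own action, with density inversely proportional to the margin, comes from the smooth mechanisms of Syrgkanis and Tardos [13]. Our lower bound combines the familiar equal-revenue demand curve with the crowding-out that limits uniform prices in [8].

## 3. Neutral and Non-Neutral Networks

### 3.1 The Neutral System

We follow the model of [1]. An ISP of capacity $\mu$ serves the users of a finite set $\mathcal N$ of CPs. At utilization $\phi$ it carries total throughput $\Theta(\phi,\mu)$, and each user of CP $i$ obtains throughput $\lambda_i(\phi)$.

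**Assumption 1.** On $\phi\ge0$, $\Theta(\phi,\mu)$ is continuous and strictly increasing, with $\Theta(0,\mu)=0$. The ratio $\Theta(\phi,\mu)/\mu$ is non-decreasing in $\mu$. Each $\lambda_i$ is continuous, strictly decreasing and tends to zero.

The condition on $\Theta/\mu$ is our addition. It says that dividing capacity does not create throughput. It holds whenever utilization is a function of $\theta/\mu$.

**Assumption 2.** CP $i$ earns $v_i\ge0$ per unit of traffic. Its users' per-unit valuations form a finite atomless measure $\nu_i$ on $[0,\infty)$ with finite first moment.

The population at charge $t$ is $m_i(t)\triangleq\nu_i([t,\infty))$. Under price $p\ge 0$ and subsidy $s_i$, the users of CP $i$ pay $t_i=p-s_i$. The utilization $\phi$ is the unique solution of
$$\Theta(\phi,\mu)=\sum_i m_i(t_i)\lambda_i(\phi).$$
We write $\theta_i=m_i(t_i)\lambda_i(\phi)$ and $\theta=\sum_i\theta_i$. CP $i$ has utility $U_i=(v_i-s_i)\theta_i$, and its users have surplus $\mathrm{CS}_i=\lambda_i(\phi)\int(t-t_i)^+d\nu_i$. Welfare is the total surplus
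$$S\triangleq p\theta+\sum_i(U_i+\mathrm{CS}_i)=\sum_i\lambda_i(\phi)\int_{t\ge t_i}(v_i+t)\,d\nu_i. \tag{1}$$
This is the metric $\sum_i v_i\theta_i$ of [1] plus the value of the traffic to users.

Under *partial subsidization* with cap $q$, each CP chooses $s_i\in[0,\min\{p,q\}]$. We take $q=\infty$ unless a cap is mentioned. Under *all-or-nothing sponsorship*, each CP chooses $s_i\in\{0,p\}$.

**Definition 1 (Equilibrium).** An equilibrium is a correlated equilibrium: a distribution over subsidy profiles such that no CP raises its expected utility by applying a measurable map to its own subsidy.

Pure and mixed Nash equilibria are special cases. Utilities are continuous and strategy sets are compact, so a mixed Nash equilibrium exists at every price [14]. We write $\underline S$ for the supremum over prices of the infimum of $\mathbb E S$ over equilibria. We write $\overline S$ for the supremum over both prices and equilibria.

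### 3.2 The Non-Neutral Benchmark

**Definition 2 (Allocation).** A $k$-class allocation has at most $k$ classes. Class $j$ has capacity $\mu_j>0$, utilization $\phi_j>0$ and measurable service levels $a_{ij}(t)\ge0$, where $\sum_j\mu_j\le\mu$ and $\sum_j a_{ij}(t)\le1$. Its volume must satisfy
$$X_j\triangleq\sum_i\lambda_i(\phi_j)\int a_{ij}\,d\nu_i\ \le\ \Theta(\phi_j,\mu_j),$$
and its value is
$$V_j\triangleq\sum_i\lambda_i(\phi_j)\int(v_i+t)\,a_{ij}(t)\,d\nu_i .$$
We write $S_k^*$ for the supremum of $\sum_jV_j$ over $k$-class allocations.

The planner observes every valuation. Even with $k=1$, it can block or throttle any user and reproduce the outcome of any personalized prices. With $k=2$ it can also run a fast lane.

## 4. The Price of Neutrality

### 4.1 Welfare under a Fixed Price

We start with the throughput that a CP can obtain by subsidizing more.

**Lemma 1 (Accessible Throughput).** Suppose that CP $i$ unilaterally raises its subsidy, obtaining population $m_i'$ and throughput $\theta_i'$. Then the utilization does not fall, $\theta_i'\ge\theta_i$, and for every $\bar\phi \ge 0$,
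$$\theta_i'\ge\min\big\{m_i'\lambda_i(\bar\phi),\ \theta_i+\Theta(\bar\phi,\mu)-\theta\big\}.$$

The monotonicity statements are part of Lemma 3 of [1]. The last inequality says that either the CP's users are served at least as well as at utilization $\bar\phi$, or the CP gains all the room that was left below $\bar\phi$.

**Theorem 1 (Price Guarantee).** Take any one class of any allocation, with utilization $\bar\phi$, volume $X$ and value $V$, and let $C=\Theta(\bar\phi,\mu)$. Under partial subsidization with $0<p\le q$, every equilibrium satisfies
$$\mathbb ES\ \ge\ \min\big\{pC,\ V-(1+\kappa)pX\big\}. \tag{2}$$
Under all-or-nothing sponsorship, (2) holds for every $p>0$ with $\kappa$ replaced by $1$.

The two terms correspond to two states of the network. If utilization exceeds $\bar\phi$, the ISP's revenue alone is at least $pC$. If there is room to spare, CPs could attract the planner's users by subsidizing, so their equilibrium utilities must be substantial. Users with valuations above $p$ join without any subsidy. Hence only valuations in $[0,p]$ can be lost to a CP's market power, and $\kappa$ accounts for this loss.

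### 4.2 The Exact Ratio

**Theorem 2 (Price of Neutrality).** Under Assumptions 1 and 2 and partial subsidization, for every $k$-class allocation there is a price at which all equilibria satisfy
$$\mathbb ES\ \ge\ \frac{\sum_jV_j}{k+1+\kappa}.$$
In particular, $S_k^*\le(k+1+\kappa)\underline S$. Under all-or-nothing sponsorship, the same holds with $k+2$.

Applying the single-class bound to the most valuable class would give only $k(2+\kappa)$. The loss is additive because the neutral network uses its whole capacity to compete with a class that had only part of it. For $k=1$, the price $V/((2+\kappa)X)$ suffices. This is about 45% of the average value of a unit of the planner's traffic.

**Theorem 3 (Tightness).** For every $k\ge1$ and $\varepsilon>0$, there is a system with $k+2$ CPs, smooth $m_i$ and $\lambda_i$, and $\Theta(\phi,\mu)=\phi\mu$ in which $S_k^*\ge k+1+\kappa-\varepsilon$, while under partial subsidization $\mathbb ES\le1+\varepsilon$ for every price, every cap and every equilibrium.

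There is also such a system in which $S_k^*\ge k+2-\varepsilon$, while under all-or-nothing sponsorship $\mathbb ES\le1+\varepsilon$ for every price and every equilibrium.

Thus a regulator cannot improve the worst case by tuning the cap or selecting the equilibrium. The proof also shows that $S_k^*/S_1^*$ can approach $k$. The term $k$ is therefore unavoidable for any single-class network, however it is managed.

**Regulatory Implications:** Replacing a fully informed single-class planner by one price and voluntary partial subsidies raises the worst-case ratio from $k$ to about $k+1.22$. The guarantee (2) weakens when the price is too low as well as when it is too high, because a low price lets cheap traffic displace valuable traffic.

## 5. Subsidy Policy and Market Structure

### 5.1 Impact of the Subsidy Cap

The cap $q$ is the policy instrument studied in [1]. Against a single-class planner, its effect on the guarantee has a closed form.

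**Theorem 4 (Cap Effect).** Fix $q\ge0$ and $\bar v>0$. For every single-class allocation with $V/X=\bar v$, all equilibria at the price $p=\min\{q,\bar v/(2+\kappa)\}$ satisfy
$$\frac{\mathbb ES}{V}\ \ge\ \min\Big\{\frac q{\bar v},\ \frac1{2+\kappa}\Big\}.$$
For every $\varepsilon>0$, there is a system with such an allocation in which no price and no equilibrium exceed this fraction by more than $\varepsilon$.

The guarantee is zero when subsidies are banned. It grows linearly with the cap until $q=\bar v/(2+\kappa)$, and it is constant afterwards.

### 5.2 Impact of CP Size

Suppose now that each $i$ represents a unit continuum of identical *small CPs* that take $\phi$ as given. In an equilibrium of this market, each of them chooses a permitted subsidy that maximizes $(v_i-s)m_i(p-s)$. They may choose different maximizers, and populations and surpluses are averaged over them.

**Theorem 5 (Small CPs).** With small CPs, $S_k^*\le(k+1/e)\overline S$ under partial subsidization, and $S_k^*\le(k+1)\overline S$ under all-or-nothing sponsorship. Both constants are tight for every $k$.

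The improvement arises because small CPs can divide among their optimal subsidies, so aggregate demand can be steered to a target utilization. A single large CP may instead jump from almost no traffic to a flood. Theorem 5 concerns the best equilibrium. If the maximizers are unique at every price, this is the only equilibrium.

**Regulatory Implications:** The cap needed for the full single-class guarantee depends on the average value of traffic, and not on the profitability of the richest CP. In a fragmented content market, the best equilibrium under partial subsidies retains at least 73% of the single-class optimum. All-or-nothing sponsorship guarantees 50%.

## 6. Issues and Model Limitations

Our prices are chosen for welfare and require aggregate information about the benchmark. We give no guarantee for an ISP that maximizes its revenue. Capacity is fixed, and the planner's classes are separate shares of it. Schedulers that share capacity dynamically between classes are not modeled.

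The numerical study in [1] allows subsidies above the price, so that users are paid to consume. We exclude this. We also rely on the ban on surcharges, which is already present in [1] and is essential. To see why, take one CP with $v=0$ and $m(t)=1/(1+t)$ on $[0,T]$, vanishing beyond $T+1$. If it could surcharge, it would set a charge of at least $T$ at every price. Welfare would stay bounded while the optimum grows like $\ln T$.

Our worst cases use sharp congestion thresholds and concentrated valuations, so particular families such as exponential demand may admit better constants. We have not determined the exact ratio under partial subsidization for coarse correlated equilibria.

## 7. Conclusions

We compared subsidization competition with the discrimination that it is meant to replace. Under Assumptions 1 and 2 and a regulated price, a neutral network loses a worst-case factor of exactly $k+1+\kappa$ against a planner with $k$ classes. The factor is $k+2$ under all-or-nothing sponsorship and is unbounded without subsidies. Voluntary subsidies thus bound the welfare cost of neutrality without any regularity condition on demand or congestion.

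## Appendix A. Proofs

**Proof of Lemma 1.** The function $\Theta(\phi,\mu)-\sum_jm_j\lambda_j(\phi)$ increases in $\phi$ and decreases in $m_i$. Hence the new utilization satisfies $\phi'\ge\phi$. No other CP gains throughput, so
$$\theta_i'-\theta_i\ge\Theta(\phi',\mu)-\theta\ge0.$$
If $\phi'\ge\bar\phi$, this gives the second term of the minimum. Otherwise $\theta_i'=m_i'\lambda_i(\phi')\ge m_i'\lambda_i(\bar\phi)$. ∎

**Proof of Theorem 1.** Rescale money so that $p=1$. By Assumption 1, $X\le C$. We describe the action of CP $i$ by its margin $z_i=v_i-s_i\in[v_i-1,v_i]$. A user with valuation $t$ joins exactly when $v_i+t-1\ge z_i$.

Let $a_i$ be the service levels of the given class, and define
$$x_i=\lambda_i(\bar\phi)\int a_i\,d\nu_i,\qquad D_i(y)=\lambda_i(\bar\phi)\int_{v_i+t-1\ge y}a_i\,d\nu_i .$$
Then $\sum_ix_i=X$ and $D_i\le x_i$. Since valuations are non-negative, $D_i(y)=x_i$ for $y\le v_i-1$. For every $u$, the integral $\int_u^\infty D_i$ equals $\lambda_i(\bar\phi)\int a_i\,(v_i+t-1-u)^+d\nu_i$. Therefore
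$$\sum_i\int_u^\infty D_i\ \ge\ V-(1+u)X. \tag{3}$$

In a profile with $\delta\triangleq C-\theta>0$, we have $\phi<\bar\phi$, and so
$$\mathrm{CS}_i\ \ge\ \int_{z_i}^\infty D_i. \tag{4}$$
In such a profile, Lemma 1 shows that moving to a feasible margin $z\le z_i$ gives CP $i$ a throughput
$$\theta_i'\ \ge\ \max\big\{\theta_i,\ \min\{D_i(z),\theta_i+\delta\}\big\}. \tag{5}$$

*Step 1: deviations.* Consider partial subsidization. Let $I_i=[\kappa,z_i)$, which is empty if $z_i\le\kappa$, and let $\ell_i$ be its length. For $y\in I_i$, the margin $h_i(y)=\max\{y,v_i-1\}$ is feasible, positive and at most $z_i$. Let $\Delta_i(y)\ge0$ be the throughput that CP $i$ gains by moving to it. Define
$$G_i=\int_{I_i}\frac{h_i(y)\big(\theta_i+\Delta_i(y)\big)-z_i\theta_i}{h_i(y)}\,dy .$$
For fixed $y\ge\kappa$, the rule "move to $h_i(y)$ whenever $z_i>y$" is a deviation allowed in Definition 1, and the numerator is its gain. Fubini's theorem gives $\mathbb EG_i\le0$. The rule "stop subsidizing whenever $z_i<0$" shows that $U_i\ge0$ almost surely.

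Put $N_i=U_i+\mathrm{CS}_i+G_i$. By (1) and (3), it suffices to show that every profile with all $U_i\ge0$ satisfies
$$\theta+\sum_iN_i\ \ge\ \min\Big\{C,\ \sum_i\int_\kappa^\infty D_i\Big\}. \tag{6}$$

*Step 2: a bound for one CP.* We claim that
$$N_i\ \ge\ (\ell_i-1)^+\theta_i+\int_{I_i}\Delta_i+\mathrm{CS}_i\ \ge\ 0. \tag{7}$$
If $I_i$ is empty, this follows from $U_i\ge0$. Otherwise let $\rho=\max\{\kappa,v_i-1\}$, so that $\rho\le z_i\le\rho+1$. Since
$$\int_{I_i}\frac{dy}{h_i(y)}=1-\frac\kappa\rho+\ln\frac{z_i}\rho,$$
we have $N_i=c(z_i)\theta_i+\int_{I_i}\Delta_i+\mathrm{CS}_i$, where
$$c(z)=z-\kappa+z\Big(\frac\kappa\rho-\ln\frac z\rho\Big).$$

The function $\rho\ln(z/\rho)-\rho/z$ increases in $z$. At $z=\rho+1$ it is at most $\kappa$, by the definition of $\kappa$. Hence $c(z)\ge z-\kappa-1$ on $[\rho,\rho+1]$.

In particular, $c(\rho+1)\ge\rho-\kappa\ge0$. On the same interval, $c(z)/z$ has derivative $(\kappa-z)/z^2\le0$, so $c\ge0$ throughout. Thus $c(z_i)\ge(\ell_i-1)^+$, which proves (7).

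*Step 3: summing over CPs.* If $\theta\ge C$, then (6) follows from (7). Suppose that $\delta=C-\theta>0$, and let
$$J_i=\{y\in I_i: D_i(y)>\theta_i+\delta\}.$$
Because $D_i(h_i(y))=D_i(y)$, inequality (5) gives
$$\Delta_i\ge\delta\ \text{ on }J_i,\qquad D_i-\Delta_i\le\min\{x_i,\theta_i\}\ \text{ on }I_i\setminus J_i .$$
If some $J_i$ has length at least $1$, then $N_i\ge\delta$ and the left side of (6) is at least $C$.

Otherwise define
$$b_i=\max\big\{\min\{x_i,\theta_i\},\ x_i-\delta\big\}\in[0,x_i].$$
We have $D_i-\Delta_i\le b_i$ on all of $I_i$. We also have $D_i-\Delta_i\le\theta_i$ on a subset of $I_i\setminus J_i$ of length $(\ell_i-1)^+$, whose complement in $I_i$ has length at most $1$. Therefore
$$\int_{I_i}(D_i-\Delta_i)\le(\ell_i-1)^+\theta_i+b_i.$$
Together with (4) and (7), this gives $N_i\ge\int_\kappa^\infty D_i-b_i$.

It remains to show that $\sum_ib_i\le\theta$. This is clear if $b_i\le\theta_i$ for all $i$. If not, some CP has $b_j=x_j-\delta$, and then $\sum_ib_i\le X-\delta\le C-\delta=\theta$. This proves (6), and hence (2).

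*Step 4: all-or-nothing sponsorship.* Let $\theta_i'$ be the throughput of CP $i$ if it sponsors while the others keep their actions. The two constant deviations give $\mathbb EU_i\ge(v_i-1)^+\mathbb E\theta_i'$. So $\mathbb ES$ is at least the expectation of
$$Z=\theta+\sum_i\big((v_i-1)^+\theta_i'+\mathrm{CS}_i\big).$$
If $\theta\ge C$, then $Z\ge C$. Otherwise (5) gives $\theta_i'\ge\min\{x_i,\delta\}\ge x_i\delta/C$, and (4) gives $\mathrm{CS}_i\ge\int_{v_i}^\infty D_i$. Since $\int_1^\infty D_i\le(v_i-1)^+x_i+\int_{v_i}^\infty D_i$, inequality (3) yields
$$Z\ \ge\ C-\delta+\frac\delta C(V-2X)\ \ge\ \min\{C,V-2X\}.\qquad∎$$

**Proof of Theorem 2.** Discard classes of zero value. Let $C_j=\Theta(\phi_j,\mu)$ and $\alpha_j=X_j/C_j$. By Assumption 1, $\alpha_j\le\mu_j/\mu$, so $\sum_j\alpha_j\le1$. At the price $p_j=V_j/(C_j+(1+\kappa)X_j)$, Theorem 1 guarantees the welfare
$$L_j=\frac{V_j}{1+(1+\kappa)\alpha_j}.$$
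Consequently
$$\sum_jV_j\le\max_jL_j\cdot\sum_j\big(1+(1+\kappa)\alpha_j\big)\le(k+1+\kappa)\max_jL_j .$$
For all-or-nothing sponsorship, replace $\kappa$ by $1$. ∎

**Proof of Theorem 3.** Let $\mu=1$, so that $\phi=\theta$, and let $\eta>0$ be small. Constants in $O(\cdot)$ do not depend on the price, the cap or the profile.

Fix a smooth, strictly decreasing function $\Lambda$ that tends to zero, with
$$\Lambda(0)=1,\qquad\Lambda(1)=1-\eta^2,\qquad\Lambda(1+\eta)=\eta.$$
A CP has *tolerance* $\tau$ if $\lambda_i(\phi)=\Lambda(\phi/\tau)$. Its *mass* is $m_i(0)$ and its *worth* is $\int(v_i+t)\,d\nu_i$. Its *contribution* is its term in the last sum of (1), which is at most $\lambda_i(\phi)$ times its worth. We complete all demand functions smoothly and monotonically where they are unspecified.

*Step 1: adding classes.* Each system consists of a *core*, in which $v_i+t=O(1/\eta)$ for all users, and auxiliary CPs $A_1,\dots,A_{k-1}$. Fix a constant $\omega>0$. CP $A_j$ has tolerance $\eta^{2j}$, mass $\eta^{2j+1}$, valuations in $[0,1]$ and per-unit profit $\omega\eta^{-2j-1}$. Its worth is $\omega+O(\eta)$. We use two facts.

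(a) *If the core contributes at most $\omega+O(\eta)$, then $S\le\omega+O(\eta)$.*

This is immediate if $k=1$. If $\phi>2\eta^2$, every $A_j$ has per-user throughput at most $\eta$ and contributes $O(\eta)$. Otherwise take the largest $j\le k-1$ with $\phi\le2\eta^{2j}$. Each $A_l$ with $l>j$ again contributes $O(\eta)$. The core and the $A_l$ with $l<j$ have per-unit values $O(\eta^{1-2j})$ and total throughput at most $2\eta^{2j}$, so they contribute $O(\eta)$. Only $A_j$ remains.

(b) *If some core CPs of tolerance $1$ have total mass at most $1$ and total worth $B=O(1)$, then $S_k^*\ge B+(k-1)\omega-O(\eta)$.*

Serve each $A_j$ fully in a class of capacity $\eta$ and utilization $\eta^{2j}$. Run the remaining capacity at utilization $1$, and serve the given core CPs at level $1-(k-1)\eta$.

The argument for (a) also applies to single-class allocations, whose volume is at most their utilization. A system consisting only of $A_1,\dots,A_k$ therefore has $S_k^*/S_1^*\to k$. This is the remark made after Theorem 3. The ratio never exceeds $k$, since each class alone is a single-class allocation.

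*Step 2: the core for partial subsidization.* Let $f(r)=r\ln(1+1/r)-r/(1+r)$. We have
$$f''(r)=\frac{r-1}{r(1+r)^3},\qquad f'(\infty)=0,\qquad f'(\tfrac12)=\ln3-\tfrac{10}9<0.$$
So $f'<0$ on $[1/2,\infty)$, and the maximizer $r$ of $f$ is less than $1/2$. Hence $w\triangleq r+r/(1+r)<1$. Take $\omega=1$ and the following three CPs.

- $F$ has tolerance $3$ and $v_F=\eta$. Its demand is $1+3\eta$ on $[0,1]$, $\eta$ on $[1+\eta^5,2]$, and $0$ on $[3,\infty)$.
- $M$ has tolerance $1$ and $v_M=1+r$. Its demand is $r/(r+\eta+t)$ on $[0,1-\eta]$ and $0$ on $[1,\infty)$.
- $H$ has tolerance $1$, mass $\eta$, valuations in $[0,1]$ and $v_H=(1-w)/\eta$.

Up to $O(\eta)$, their worths are $1$, $\,1+r+r\ln(1+1/r)$ and $1-w$. Together, $M$ and $H$ have mass at most $1$ and worth $2+\kappa+O(\eta)$. By (b), $S_k^*\ge k+1+\kappa-O(\eta)$.

The total mass is less than $3$, so $\lambda_F\ge1-\eta^2$ in every profile. Say that $F$ *floods* if its population is at least $1+2\eta$. Then $\phi\ge1+\eta$, so the core contributes at most $1+O(\eta)$.

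If $p\le1$, then $F$ floods. If $p-q>1$, then $M$ and $H$ have no users, and the same bound holds. We may therefore assume that $p>1$ and that the charge $1$ is feasible. We eliminate actions by strict dominance, so that they have probability zero in every equilibrium.

Suppose that $F$ sets a charge $t$ with $\eta<m_F(t)<1+2\eta$. Then $1<t<1+\eta^5$, and its margin is $z=\eta+t-p$. There are three cases.

- If $z<0$, its utility is negative, and a zero subsidy is strictly better.
- If $0\le z\le\eta^3$, then $p<2$ and its utility is at most $2\eta^3$. A zero subsidy yields at least $\eta^2(1-\eta^2)$, which is more.
- If $z>\eta^3$, its utility is less than $z(1+2\eta)$. The charge $1$ yields at least $z(1-\eta^2)^2(1+3\eta)$, which is more.

So, almost surely, $F$ either floods or has population at most $\eta$.

Next suppose that $M$ sets a charge $t<1-\eta$. A negative margin is strictly worse than a zero subsidy. Otherwise, note that
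$$(1+r+t-p)\,m_M(t)=r\Big(1-\frac{p-1+\eta}{r+\eta+t}\Big)$$
is strictly increasing in $t$, and that raising the charge does not raise $\phi$. The charge $1-\eta$ is therefore strictly better. So, almost surely, $M$ has population at most $r/(1+r)$ and contributes at most $(2+r)r/(1+r)=w$.

When $F$ does not flood, the core thus contributes at most $w+(1-w)+O(\eta)$. By (a), $S\le1+O(\eta)$ almost surely.

*Step 3: the core for all-or-nothing sponsorship.* Take $\omega=1$, keep $H$ with $w=0$, and replace $F$ and $M$ as follows.

- $F'$ has tolerance $3$, per-unit profit $1$, mass $1+3\eta$ and valuations in $[0,\eta^2]$.
- $M'$ has tolerance $1$, per-unit profit $1-\eta$, mass $1-\eta$ and valuations in $[1-\eta,1]$.

Applying (b) to $M'$ and $H$ gives $S_k^*\ge k+2-O(\eta)$.

Let $p<1$. Sponsoring yields $F'$ at least $(1-p)(1-\eta^2)(1+3\eta)$. An action that does not flood yields zero if $p\ge\eta^2$, and less than $1+2\eta$ if $p<\eta^2$. In both cases sponsoring is strictly better, so $F'$ floods almost surely.

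Let $p\ge1$. Sponsoring loses money for $M'$, so almost surely it has no users. CP $F'$ either floods or has no users. In every case the core contributes at most $1+O(\eta)$, and (a) applies. ∎

**Proof of Theorem 4.** The guarantee is trivial for $q=0$. For $q>0$, both terms in (2) are at least $pX$ at the stated price, which proves it.

If $q/\bar v\ge1/(2+\kappa)$, tightness follows by rescaling money in the first system of Theorem 3 with $k=1$. Its welfare bound holds for every cap.

Otherwise use the setting of that proof with two CPs. The first has tolerance $3$, zero profit, mass $1+3\eta$ and valuations in $[q+\eta,q+2\eta]$. The second has tolerance $1$, mass $\eta$ and valuations in $[0,\eta]$. At utilization $1$, serve all of the second CP and enough of the first to make $X=1$. Since $q<\bar v$, we can choose the profit of the second CP so that $V=\bar v$. Its worth is then $O(1)$.

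If $p\le q+\eta$, the first CP floods. If $p>q+\eta$, the second has no users. In both cases $S\le q+O(\eta)$. ∎

**Proof of Theorem 5.** *Step 1: clearing the market.* Fix one class, use the notation of Theorem 1, and let $\alpha=X/C\le1$. Let $Y(p)$ be the set of values of $\sum_i\lambda_i(\bar\phi)\bar m_i$ over the equilibria at price $p$, where $\bar m_i$ is the average population of type $i$.

Write each subsidy as $\sigma p$, with $\sigma$ in $[0,1]$ or in $\{0,1\}$. The objective is continuous in $(\sigma,p)$, so the sets of maximizers are non-empty and have a closed graph. Small CPs can divide among maximizers in any proportions. Hence $Y(p)$ is a non-empty compact interval, and $Y$ is bounded and has a closed graph. A maximizer that attracts users has $s\le v_i$, so $\max Y(p)\to0$ as $p\to\infty$.

The set $Y(0)$ is a single point. If that point is at most $C$, then at price zero all users are served with $\phi\le\bar\phi$, and $S\ge V$. Otherwise the closed sets $\{p:\max Y(p)\ge C\}$ and $\{p:\min Y(p)\le C\}$ are non-empty and cover $[0,\infty)$, so they meet. This gives an equilibrium with $p>0$ and $\phi=\bar\phi$. Rescale money so that $p=1$. Then
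$$S=C+\sum_i(U_i+\mathrm{CS}_i).$$

*Step 2: the guarantee.* Under both regimes, $U_i\ge(v_i-1)^+x_i$ and $\mathrm{CS}_i\ge\int_{v_i}^\infty D_i$.

Under partial subsidization, the margin $\max\{y,v_i-1\}$ shows that $U_i\ge yD_i(y)$ for $0\le y\le v_i$. When $U_i,x_i>0$, we have $v_i\le1+U_i/x_i$, and so
$$\int_0^{v_i}D_i\le\int_0^{1+U_i/x_i}\min\{x_i,U_i/y\}\,dy=U_i+\psi_i,\qquad\psi_i=U_i\ln\Big(1+\frac{x_i}{U_i}\Big).$$
If $U_ix_i=0$, the leftmost integral vanishes and we put $\psi_i=0$. Let $\Psi=\sum_i\psi_i$. Inequality (3) with $u=0$ gives
$$V\le S+\Psi-(1-\alpha)C.$$
From $\ln(1+u)\le u$ we get $\Psi\le X\le C$. From $\ln u\le u/e$ we get $\Psi\le\sum_i(U_i+x_i)/e\le S/e$. Hence $\Psi\le(1-\alpha)C+\alpha S/e$, and $V\le(1+\alpha/e)\overline S$.

Under all-or-nothing sponsorship, $\int_0^{v_i}D_i\le v_ix_i\le U_i+x_i$. So $V\le S+X\le(1+\alpha)\overline S$.

Summing over classes and using $\sum_j\alpha_j\le1$ gives both upper bounds.

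*Step 3: tightness.* We use facts (a) and (b) and the CPs from the proof of Theorem 3.

For partial subsidization, take the core $\{F,M\}$ with $r=1/(e-1)$, and take $\omega=1+r$. The worth of $M$ is $1+2r+O(\eta)$, and $1+2r=(1+1/e)\omega$. If $\phi\ge1+\eta$, the core contributes at most $1+O(\eta)$. Otherwise $p>1$, and the earlier comparison of charges for $M$ gives $\theta_M\le r/(1+r)$. CP $F$ contributes at most $\theta_F+O(\eta)$, and $\theta_F\le1+\eta-\theta_M$. The core therefore contributes at most
$$1+(1+r)\theta_M+O(\eta)\le\omega+O(\eta).$$
By (a) and (b), $S_k^*/\overline S\to k+1/e$.

For all-or-nothing sponsorship, take the core $\{F,M'\}$ and $\omega=1$. If $p\le1$, then $F$ floods. If $p>1$, then $M'$ has no users. The core contributes at most $1+O(\eta)$, while $M'$ has worth $2-O(\eta)$. Hence $S_k^*/\overline S\to k+1$. ∎

## References

[1] R. T. B. Ma. Subsidization competition: Vitalizing the neutral Internet. ACM CoNEXT, 2014. arXiv:1406.2516.

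[2] M. Andrews, U. Özen, M. I. Reiman and Q. Wang. Economic models of sponsored content in wireless networks with uncertain demand. IEEE INFOCOM Workshops, 2013.

[3] B. Jullien and W. Sand-Zantman. Internet regulation, two-sided pricing, and sponsored data. *International Journal of Industrial Organization* 58:31–62, 2018.

[4] X. Wang, R. T. B. Ma and Y. Xu. On optimal two-sided pricing of congested networks. arXiv:1704.03641, 2017.

[5] N. Bayat, R. Ma, V. Misra and D. Rubenstein. Zero-rating and net neutrality: Who wins, who loses? arXiv:2003.13371, 2020.

[6] S. Shakkottai, R. Srikant, A. Ozdaglar and D. Acemoglu. The price of simplicity. *IEEE Journal on Selected Areas in Communications* 26(7), 2008.

[7] C.-K. Chau, Q. Wang and D.-M. Chiu. Economic viability of Paris Metro Pricing for digital services. arXiv:1507.02132, 2015.

[8] T. Ezra, M. Feldman, T. Roughgarden and W. Suksompong. Pricing multi-unit markets. arXiv:1705.06623, 2017.

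[9] G. Aggarwal, K. Bhawalkar, G. Guruganesh and A. Perlroth. Maximizing revenue in the presence of intermediaries. arXiv:2111.10472, 2021.

[10] J. Liu, A. Rubinstein, E. N. Tas, S. M. Weinberg and Q. Zhang. Single-item auctions with a monopolist intermediary. arXiv:2605.21934, 2026.

[11] R. Kleinberg and S. M. Weinberg. Matroid prophet inequalities. ACM STOC, 2012.

[12] M. Feldman, N. Gravin and B. Lucier. Combinatorial auctions via posted prices. ACM-SIAM SODA, 2015.

[13] V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. ACM STOC, 2013.

[14] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3:170–174, 1952.
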